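\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\D}{\mathcal D}
\newcommand{\len}{\operatorname{len}}

\title{Shortest scale-function formulas for the exit problems of\\
additive-increase and multiplicative-decrease processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the process that rises linearly and is multiplied by $p\in(0,1)$ at Poisson epochs. Van der Hofstad, Kapodistria, Palmowski and Shneer solved its exit problems with two scale functions, one of which depends on two levels and is given by a recursion. We determine how far this solution can be reduced to functions of one variable, the form it takes for L\'evy processes and diffusions.

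A formula may use affine combinations and arbitrary functions of one variable, each smooth on a dense open set. Its length is the number of function evaluations. Fix the process and a positive Laplace argument. For five of the six exit transforms with fixed barriers, the shortest formula that is valid whenever the ratio of the highest to the lowest level is at most $A$ has length of exact order $\sqrt{\log A}$ as $A\to\infty$. In particular, no finite formula of this kind covers all barriers. We also find the exact trade-off between terms of L\'evy type and terms of diffusion type in the two-level scale function.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be the Markov process on $(0,\infty)$ that rises at unit speed and is multiplied by a constant $p\in(0,1)$ at each point of a Poisson process of rate $\lambda>0$. This additive-increase and multiplicative-decrease process is a standard model for the congestion window of TCP, where $p=\frac12$; see \cite{DGR,LL}. Its exit problems were solved by van der Hofstad, Kapodistria, Palmowski and Shneer \cite{HKPS}. We ask how much simpler their solution can be made.

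Write $\tau_{\uparrow a}=\inf\{t\ge0\colon X_t>a\}$ and $\tau_{\downarrow b}=\inf\{t\ge0\colon X_t\le b\}$. Let $\tau^{\underline b}_{\uparrow a}$ be the upward passage time when every jump below $b$ is replaced by a jump to $b$. Let $\tau^{\overline a}_{\downarrow b}$ be the downward passage time when the process, on reaching $a$, waits there for its next jump. Six of the eight Laplace transforms in \cite{HKPS} involve fixed barriers only. On $\D=\{(x,a,b)\colon 0<b<x<a\}$ they are
\begin{align*}
Z_\uparrow(w;x,a)&=\E_x[\e^{-w\tau_{\uparrow a}}],&
Z_\downarrow(w;x,b)&=\E_x[\e^{-w\tau_{\downarrow b}}],\\
L_\uparrow(w;x,a,b)&=\E_x[\e^{-w\tau_{\uparrow a}};\tau_{\uparrow a}<\tau_{\downarrow b}],&
L_\downarrow(w;x,a,b)&=\E_x[\e^{-w\tau_{\downarrow b}};\tau_{\downarrow b}<\tau_{\uparrow a}],\\
R_\uparrow(w;x,a,b)&=\E_x[\e^{-w\tau^{\underline b}_{\uparrow a}}],&
R_\downarrow(w;x,a,b)&=\E_x[\e^{-w\tau^{\overline a}_{\downarrow b}}].
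\end{align*}

\paragraph{Main contribution of the paper.}
The authors of \cite{HKPS} view scale functions as the letters of an alphabet in which exit identities are written. They record the common expectation that three letters are enough for a process with one-sided jumps, and they use two for $X$, namely $Z_\uparrow$ and $L_\uparrow$. The first has the form $H(x)/H(a)$ for a power series $H$; see also \cite{LL}. The second has the form $W(x,b)/W(a,b)$, where $W$ is a function of \emph{two} levels. It is computed by a recursion with $k(x,b)$ steps, where $k=k(x,b)\ge0$ is the integer with
\[
bp^{-k}<x\le bp^{-k-1}.
\]
The recent extension to Markov-modulated processes by D'Auria and Palmowski \cite{DP} also solves the two-sided problem recursively.

Letters with two levels exist in great generality. Noba \cite{Noba} showed that one such function and an integral of it solve the two-sided problem for a wide class of Markov processes without positive jumps. The classical letters, however, have \emph{one} spatial argument. For a spectrally negative L\'evy process \cite{Kyp} and for a diffusion \cite{IM}, the role of $W(x,b)$ is played, respectively, by
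\begin{equation}\label{classical}
W^{(w)}(x-b)\qquad\text{and}\qquad \psi(x)\varphi(b)-\varphi(x)\psi(b).
\end{equation}
The natural improvement of \cite{HKPS} would be an identity of this kind for $X$, perhaps with more letters, combined in a more complicated way.

To cover such identities, call a function $f\colon\R\to\R$ a \emph{letter} if it is $C^\infty$ on a dense open set. Every piecewise smooth function is a letter, and no explicit description is required. A \emph{formula of length $m$} is a sequence
\begin{equation}\label{formula}
v_l=f_l(u_l),\qquad l=1,\dots,m,
\end{equation}
where each $f_l$ is a letter and each $u_l$ is an affine combination, with constant real coefficients, of the levels and of $v_1,\dots,v_{l-1}$. Its value is one more affine combination of the levels and of $v_1,\dots,v_m$. Let $\len(F;U)$ be the least length of a formula whose value is $F$ on the set $U$. Letters and coefficients may depend on $w,\lambda,p$ and $U$ in any way.

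Since $4uv=(u+v)^2-(u-v)^2$, a product costs at most two steps and a quotient at most three. Thus the functions in \eqref{classical} have bounded length whenever $W^{(w)},\psi,\varphi$ are piecewise smooth. Likewise $Z_\uparrow=\exp(\log H(x)-\log H(a))$ has length at most three.

Our main result, Theorems \ref{upper} and \ref{lower}, is that for fixed $p$, $\lambda$ and $w>0$ each of the other five transforms $T$ satisfies
\begin{equation}\label{main}
\len\big(T;\D\cap\{a/b\le A\}\big)\asymp\sqrt{\log A}\qquad\text{as }A\to\infty.
\end{equation}
Here and below $Z_\downarrow$ is read as $Z_\downarrow(w;a,b)$ when it is regarded as a function on $\D$. The same order holds for the two-sided exit probabilities, which correspond to $w=0$.

The lower bound shows that the two-level letter of \cite{HKPS} cannot be replaced by any finite formula in one-variable letters. The upper bound shows that the roughly $k$ steps of the recursion can nevertheless be compressed to order $\sqrt k$. This is achieved by mixing the two forms in \eqref{classical}. Where $k(x,b)=k$, the function $W$ is a sum of $n$ products $f(x)\tilde f(b)$ and $d$ functions of linear forms in $(x,b)$ if and only if $(n+1)(d+1)\ge k+2$ (Theorem \ref{tradeoff}).

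\paragraph{Counting products of derivatives as a main method.}
Impossibility results for smooth superpositions go back to Hilbert's thirteenth problem \cite{Hilbert} and to Ostrowski \cite{Ostrowski}. Beloshapka \cite{Bel} studied the least depth of an analytic superposition, and Stepanova constructed functions of any prescribed depth \cite{Step22} and differentially algebraic functions of infinite depth \cite{Step19}. We know of no earlier lower bound of this type for an exit problem.

The classical observation is that a function of two variables has about $r^2/2$ derivatives of order at most $r$, whereas $m$ letters have about $mr$. A short formula therefore forces an algebraic differential equation. The mere existence of such an equation is of no use for TCP: when $p=\frac12$, the function $W$ is locally a polynomial in two exponentials, so any three of its derivatives are algebraically dependent. We estimate instead the dimension of the linear span of products of derivatives. This follows an idea of Shoup and Smolensky \cite{SS} from arithmetic circuit complexity. For the products that we select, a formula of length $m\le r$ allows dimension at most $\exp(O(\sqrt{mr^3}))$. For $W$ we obtain dimension $\exp(cr^2)$ with $r$ of order $\sqrt k$.

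\paragraph{Organisation of the paper.}
Section \ref{sec2} records the exit identities and constructs the short formulas. Section \ref{sec3} proves the matching lower bound. Section \ref{sec4} discusses the assumptions and some open questions.

\section{Exit identities and short formulas}\label{sec2}

Fix $w\ge0$. Put $\mu=w+\lambda$, $\rho=\lambda/\mu$, $q=1/p$ and $(p;p)_n=\prod_{l=1}^n(1-p^l)$. For integers $i,j\ge0$, let
\[
\alpha_i=\frac{\rho^i}{(p;p)_i},\qquad
\beta_j=\frac{(-\rho)^jp^{j(j-1)/2}}{(p;p)_j},\qquad
E_{ij}(x,b)=\e^{\mu(p^ix-q^jb)},
\]
and, for $k\ge-1$,
\begin{equation}\label{WZ}
W_k=\sum_{i+j\le k}\alpha_i\beta_jE_{ij},\qquad
Z_k=\rho^{k+1}+(1-\rho)\sum_{i+j\le k}\alpha_i\beta_jp^jE_{ij}.
\end{equation}
For $x>b>0$, let $W,Z,W',Z'$ be the values at $(x,b)$ of $W_k,Z_k,\partial_xW_k,\partial_xZ_k$ with $k=k(x,b)$. For $x\le b$, put $W=W_{-1}=0$ and $Z=Z_{-1}=1$. Termwise differentiation gives
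\begin{equation}\label{dZ}
\partial_bZ_k=-wW_k.
\end{equation}

The following lemma is preparatory. Its identities have the standard shape \cite{Kyp,Noba}, and the fact that $W(\cdot,b)$ is piecewise an exponential sum is in \cite[Remark 2.3]{HKPS}. We give a proof because we need the dependence on $b$ and the fact that no coefficient vanishes.

\begin{lem}[Exit identities]\label{ident}
For $w\ge0$, on $\D$,
\begin{equation}\label{id1}
L_\uparrow=\frac{W(x,b)}{W(a,b)},\qquad
L_\downarrow=Z(x,b)-W(x,b)\frac{Z(a,b)}{W(a,b)},\qquad
R_\uparrow=\frac{Z(x,b)}{Z(a,b)},
\end{equation}
and $W,Z$ are positive for $x>b$. If $w>0$, then $W',Z'$ are positive too, and there is a smooth positive function $\chi$ on $(0,\infty)$ such that
\begin{equation}\label{id2}
R_\downarrow=Z(x,b)-W(x,b)\frac{Z'(a,b)}{W'(a,b)},\qquad
Z_\downarrow(w;x,b)=Z(x,b)-\chi(b)W(x,b).
\end{equation}
\end{lem}

\begin{proof}
The finite $q$-binomial theorem, with base $p$, states that
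\[
\sum_{i+j=n}\alpha_i\beta_jz^j=\frac{\rho^n}{(p;p)_n}\prod_{l=0}^{n-1}(1-zp^l).
\]
This equals $0$ for $z=1$ and $n\ge1$, and it equals $\rho^n$ for $z=p$ and $n\ge0$. At $x=bq^n$ we have $E_{ij}=1$ whenever $i+j=n$. Hence $W(\cdot,b)$ and $Z(\cdot,b)$ are continuous on $(b,\infty)$, and both tend to $1$ as $x\downarrow b$. From $(1-p^i)\alpha_i=\rho\alpha_{i-1}$ we get
\[
\partial_xW_k(x,b)=\mu W_k(x,b)-\lambda W_{k-1}(px,b),
\]
and the same relation for $Z_k$. So $h=W(\cdot,b)$ and $h=Z(\cdot,b)$ both satisfy
\begin{equation}\label{harm}
h'(x)+\lambda\big(h(px)-h(x)\big)=wh(x),\qquad x>b,
\end{equation}
where $h'$ is the left derivative.

By Dynkin's formula, $\e^{-wt}h(X_t)$ stopped at $\tau_{\uparrow a}\wedge\tau_{\downarrow b}$ is a bounded martingale. This time is finite, because the Poisson process has gaps longer than $a$. Thus $W(x,b)=W(a,b)L_\uparrow$ and $Z(x,b)=Z(a,b)L_\uparrow+L_\downarrow$. Since $Z(px\vee b,b)=Z(px,b)$, the same argument for the process reflected at $b$ gives $Z(x,b)=Z(a,b)R_\uparrow$. These relations show that $W(\cdot,b)$ and $Z(\cdot,b)$ are positive and non-decreasing on $(b,\infty)$, and \eqref{id1} follows.

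Now let $w>0$. By \eqref{harm} and monotonicity, $W'\ge wW>0$ and $Z'\ge wZ>0$. As a function $h$ of $x$, the proposed expression for $R_\downarrow$ satisfies \eqref{harm}, equals $1$ on $(0,b]$, and has $h'(a)=0$. Therefore $\lambda(h(pa)-h(a))=wh(a)$, which is the generator equation at the holding point $a$. Dynkin's formula gives $R_\downarrow=h(x)$.

As $a\to\infty$ we have $L_\downarrow\to Z_\downarrow(w;x,b)$. This gives the last identity, with $\chi(b)=\lim_{a\to\infty}Z(a,b)/W(a,b)$. Downward passage needs a jump, so $Z_\downarrow\le\rho$, and letting $x\downarrow b$ shows that $\chi(b)\ge1-\rho>0$. Finally, by \eqref{WZ},
\[
\e^{-\mu a}W(a,b)\to\sum_{j\ge0}\beta_j\e^{-\mu q^jb},\qquad
\e^{-\mu a}Z(a,b)\to(1-\rho)\sum_{j\ge0}\beta_jp^j\e^{-\mu q^jb},
\]
and both limits are smooth in $b>0$. The first limit is positive. Indeed, by \eqref{harm} and \eqref{id1},
\[
\partial_a\log\big(\e^{-\mu a}W(a,b)\big)=-\lambda\frac{W(pa,b)}{W(a,b)}\ge-\lambda\e^{-w(1-p)a},
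\]
since the climb from $pa$ to $a$ takes time at least $(1-p)a$, and the right side is integrable. Hence $\chi$ is smooth.
\end{proof}

A \emph{triangular sum of order $k$} is a function on $\R^2$ of the form
\begin{equation}\label{tri}
F=c+\sum_{i+j\le k}A_iB_jE_{ij},\qquad A_i,B_j\in\R\setminus\{0\},\quad c\in\R.
\end{equation}
For $k\ge0$, the functions $W_k$ and $\partial_xW_k$ are of this form. So are $Z_k$ and $\partial_xZ_k$ when $w>0$.

\begin{remark}[Letters are locally smooth]\label{shrink}
Given a formula on a non-empty open set, we may assume, after passing to a smaller open box, that each $f_l$ is smooth on a neighbourhood of the range of $u_l$. To see this, suppose that it holds for the first $l-1$ steps, so that $u_l$ is smooth. If $u_l$ is constant, replace $f_l$ by a constant function. Otherwise the range of $u_l$ is a non-degenerate interval. It meets the open set where $f_l$ is smooth, and we pass to a box in the preimage of that set.
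\end{remark}

We first compare triangular sums with the two classical forms \eqref{classical}.

\begin{thm}[Exact trade-off between the two classical forms]\label{tradeoff}
Let $F$ be as in \eqref{tri}, let $U\subset\R^2$ be open and non-empty, and let $n,d\ge0$ be integers. There are letters $f_l,\tilde f_l,h_l$ and real numbers $\gamma_l,\delta_l$ such that
\begin{equation}\label{mixed}
F(x,b)-c=\sum_{l=1}^nf_l(x)\tilde f_l(b)+\sum_{l=1}^dh_l(\gamma_lx+\delta_lb)\qquad\text{on }U
\end{equation}
if and only if $(n+1)(d+1)\ge k+2$. In that case one can take $U=\R^2$, smooth letters, and $(\gamma_l,\delta_l)=(p^{k+1-l},-1)$.
\end{thm}

\begin{proof}
A sum of terms $A_iB_jE_{ij}$ over a rectangle of indices is a single product $f(x)\tilde f(b)$. A sum over any part of a diagonal $i+j=\nu$ is a function of $p^\nu x-b$, because there $p^ix-q^jb=q^j(p^\nu x-b)$.

Put $s=d+1$ and suppose that $(n+1)s\ge k+2$. Remove from the triangle $i+j\le k$ the disjoint, possibly empty, rectangles
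\[
\{(l-1)s\le i<ls,\quad 0\le j\le k+1-ls\},\qquad l=1,\dots,n,
\]
all of which lie inside it. A remaining point with $(l-1)s\le i<ls$ and $l\le n$ has $j\ge k+2-ls$, so $i+j\ge k+2-s$. A point with $i\ge ns$ satisfies the same inequality. Hence all remaining points lie on the $d$ diagonals $i+j=k,\dots,k+1-d$, which gives \eqref{mixed}.

Conversely, assume \eqref{mixed}. We may suppose that $d\le k$, since otherwise the inequality is trivial. We may also suppose that each $(\gamma_l,\delta_l)\ne(0,0)$ and, by Remark \ref{shrink}, that $U$ is a box on which the letters are smooth. The operator $D=\prod_{l=1}^d(\delta_l\partial_x-\gamma_l\partial_b)$ annihilates the second sum in \eqref{mixed}. It is a linear combination of the $d+1$ operators $\partial_x^t\partial_b^{d-t}$, so $D(F-c)$ is a sum of at most $n(d+1)$ products. On the other hand,
\[
DE_{ij}=(\mu q^j)^d\prod_{l=1}^d(\delta_lp^{i+j}+\gamma_l)\,E_{ij}.
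\]
Thus $D$ deletes at most $d$ whole diagonals and multiplies every other term by a non-zero number. The last surviving diagonal $i+j=\nu$ has $\nu\ge k-d$. The coefficient matrix of $D(F-c)$ vanishes beyond this diagonal and has no zero on it, so it has rank $\nu+1$. Distinct exponentials are linearly independent on every interval, so at least $\nu+1$ products are needed. Hence $n(d+1)\ge k-d+1$, as claimed.
\end{proof}

Either classical form alone therefore needs $k+1$ terms, while together they need about $2\sqrt k$. The balancing resembles the block method of Paterson and Stockmeyer for evaluating polynomials \cite{PS}. We now turn it into a single formula on
\[
\D_K=\{(x,a,b)\in\D\colon k(a,b)\le K\}.
\]

\begin{thm}[Upper bound on the length]\label{upper}
Let $T$ be one of $Z_\downarrow,L_\uparrow,L_\downarrow,R_\uparrow,R_\downarrow$ with $w>0$, or one of $L_\uparrow,L_\downarrow$ with $w=0$. For every integer $K\ge0$,
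\[
\len(T;\D_K)\le32\sqrt K+C,
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Let $F_k$ be a triangular sum of order $k$ for each $k\le K$. We construct a formula for $F_{k(x,b)}(x,b)$. Put $d=\lceil\sqrt{K+2}\,\rceil-1\ge1$. By Theorem \ref{tradeoff}, with the constant absorbed in $h_{k,1}$,
\[
F_k(x,b)=\sum_{l=1}^df_{k,l}(x)\tilde f_{k,l}(b)+\sum_{l=1}^dh_{k,l}(q^{l-1}p^kx-b),\qquad 0\le k\le K,
\]
with smooth functions. Four steps produce
\[
\log x,\qquad\log b,\qquad k=\Big\lceil\frac{\log x-\log b}{\log q}\Big\rceil-1,\qquad p^kx=\exp(\log x+k\log p).
\]
Smooth functions $\phi_0,\dots,\phi_K$ can be stored in one letter $\Phi$, by setting $\Phi(4k+t)=\phi_k(\tan t)$ for $|t|<\pi/2$ and $\Phi=0$ elsewhere. Then $\phi_k(u)=\Phi(4k+\arctan u)$ costs two steps. There are $3d$ such evaluations and $d$ products, so the total length is at most $8d+4$.

Each expression in Lemma \ref{ident} uses at most four functions of this kind, and a bounded number of further steps. For $w=0$ only $W$ is needed, since then $Z=1$.
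\end{proof}

\section{Lower bounds for arbitrary formulas}\label{sec3}

We now show that no choice of letters, and no amount of nesting, improves the order $\sqrt K$. Let
\[
g=\min\{n\ge1\colon p^n\le1-p\}.
\]
Then $p^g\le\min(p,1-p)\le\frac12$. For $p\le\frac12$, and so for TCP, $g=1$.

\begin{thm}[Lower bound on the length]\label{lower}
Let $T$ be as in Theorem \ref{upper}, and let $U\subset\D$ be any non-empty open set on which $k(a,b)=K$. Then
\[
\len(T;U)\ge\frac{\sqrt K}{50g}-C,
\]
where $C$ is an absolute constant. In particular, $T$ has no formula of finite length on $\D$.
\end{thm}

Together with Theorem \ref{upper}, this gives \eqref{main}.

For three of the transforms, recovering a triangular sum takes an integration. We therefore work with a wider class of formulas in two variables. A \emph{chain} of length $m$ on an open box $V\subset\R^2$ is a sequence of smooth functions $v_1,\dots,v_m$ on $V$ such that, for each $l$, one of
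\[
\text{(a) }\ v_l=f_l(u_l),\qquad\text{(b) }\ \partial_bv_l=u_l,\qquad\text{(c) }\ \partial_xv_l=u_l
\]
holds. Here $u_l$ is an affine combination of $x,b,v_1,\dots,v_{l-1}$, and $f_l$ is smooth on a neighbourhood of $u_l(V)$. The chain \emph{computes} $F$ if $F$ is an affine combination of $x,b,v_1,\dots,v_m$ on $V$. Let $\mathcal H_r(F)$ be the real linear span of the partial derivatives of $F$ of orders $1,\dots,r$.

\begin{lem}[A short chain has few independent products]\label{few}
Let $F$ be computed by a chain of length $m$, and let $H_1,\dots,H_N\in\mathcal H_r(F)$. The products $\prod_{\nu\in S}H_\nu$, for $S\subset\{1,\dots,N\}$, span a space of functions on $V$ of dimension at most
\[
(Nr+1)^{2m}\exp\Big(\pi\sqrt{2mNr/3}\Big).
\]
\end{lem}

\begin{proof}
For $n\ge0$, let $t_{l,n}$ stand for $f_l^{(n+1)}(u_l)$ in case (a), for $\partial_x^{n+1}v_l$ in case (b), and for $\partial_b^{n+1}v_l$ in case (c). Treat the $t_{l,n}$ and the $u_l$ as symbols. Give $t_{l,n}$ weight $n$ and $u_l$ weight $0$, so that $2m$ symbols have weight zero. Let $\mathcal P(\omega,\nu)$ be the span of the monomials that have total weight at most $\omega$ and degree at most $\nu$ in each symbol of weight zero.

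We claim that every derivative of $v_l$ of order $\nu\ge1$ is represented by an element of $\mathcal P(\nu-1,\nu)$ that uses only symbols of steps $1,\dots,l$. By induction, the same is true of $u_l$, with the symbols of steps $1,\dots,l-1$.

In case (a), the chain rule expresses the derivative as a linear combination of terms
\[
t_{l,h-1}\,\partial^{\gamma_1}u_l\cdots\partial^{\gamma_h}u_l,\qquad |\gamma_1|,\dots,|\gamma_h|\ge1,\quad|\gamma_1|+\dots+|\gamma_h|=\nu.
\]
Such a term has weight at most $(h-1)+(\nu-h)=\nu-1$. Its degree is at most $\nu$ in each earlier symbol of weight zero, and at most $1$ in $t_{l,0}$. In cases (b) and (c), the derivative is $t_{l,\nu-1}$, or $u_l$, or a derivative of $u_l$ of order $\nu-1\ge1$. This proves the claim.

All the products in the statement therefore lie in $\mathcal P(M,M)$, where $M=Nr$. There are $(M+1)^{2m}$ choices for the exponents of the symbols of weight zero. For every $\theta>0$, the number of monomials of weight at most $M$ in the other symbols is at most
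\[
\e^{\theta M}\prod_{n\ge1}(1-\e^{-\theta n})^{-m}
=\exp\Big(\theta M+m\sum_{h\ge1}\frac1{h(\e^{\theta h}-1)}\Big)
\le\exp\Big(\theta M+\frac{m\pi^2}{6\theta}\Big).
\]
Taking the infimum over $\theta$ gives the bound.
\end{proof}

The next lemma is the key property of triangular sums. On a line $b=b_0$, all derivatives of positive order lie in a space of dimension $k+1$. We show that they remain independent on such a line up to order about $\sqrt k$.

\begin{lem}[Derivatives are independent on a single line]\label{indep}
Let $r\ge1$, and let $F$ be a triangular sum of order $k\ge r(r+g+2)$. Every non-empty open interval contains a point $b_0$ such that the functions
\[
x\mapsto\partial_x^s\partial_b^tF(x,b_0),\qquad1\le s+t\le r,
\]
are linearly independent.
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the space of real polynomials $Q(\xi,\eta)$ of total degree at most $r$ with $Q(0,0)=0$, equipped with any norm. With $y=-\mu b$,
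\[
Q(\mu^{-1}\partial_x,-\mu^{-1}\partial_b)F=\sum_{i=0}^kA_i\e^{\mu p^ix}\sum_{j=0}^{k-i}B_jQ(p^i,q^j)\e^{q^jy}.
\]
This vanishes identically in $x$ exactly when
\begin{equation}\label{system}
\sum_{j=0}^{k-i}B_jQ(p^i,q^j)\e^{q^jy}=0,\qquad i=0,\dots,k.
\end{equation}
Suppose that the lemma fails. Then the linear system \eqref{system} has a non-zero solution $Q$ for all $y$ in an interval. Its minors are entire functions of $y$, so it has a solution $Q_y\in\mathcal Q$ of norm one for \emph{every} real $y$. We derive a contradiction by letting $y\to+\infty$. The implied constants below do not depend on $y$.

Restrict $Q_y$ to the lines $\xi=p^{k-d}\eta$, by setting $P_{y,d}(\eta)=Q_y(p^{k-d}\eta,\eta)$. These polynomials have degree at most $r$, and
\[
Q_y(p^i,q^j)=P_{y,k-i-j}(q^j).
\]
Put $J_d=k-d(r+g+1)$. The assumption on $k$ gives $J_d\ge r$ for $0\le d\le r$. We prove by induction on $d=0,\dots,r$ that
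\begin{equation}\label{decay}
\|P_{y,d}\|=O\big(\exp(-q^{J_{d+1}+1}y)\big).
\end{equation}

Fix an integer $j$ with $J_d-r\le j\le J_d$. Consider equation \eqref{system} for $i=k-d-j$, which lies in $\{0,\dots,k\}$. Its terms have indices $0,\dots,j+d$. Those of index below $j$ are $O(\exp(q^{j-1}y))$, because $Q_y$ has norm one. For $1\le n\le d$, the term of index $j+n$ is
\[
B_{j+n}P_{y,d-n}(q^{j+n})\exp(q^{j+n}y).
\]
It is $O(1)$ by the induction hypothesis, since $j+n\le J_d+n\le J_{d-n+1}+1$. There are no such terms when $d=0$. Solving for the term of index $j$, we obtain
\[
P_{y,d}(q^j)=O\big(\exp(-(1-p)q^jy)\big).
\]
By the definition of $g$, we have $(1-p)q^j\ge q^{j-g}\ge q^{J_d-r-g}=q^{J_{d+1}+1}$. This estimate holds at $r+1$ distinct points $q^j$, so Lagrange interpolation gives \eqref{decay}.

Let $Q$ be a limit point of $Q_y$ as $y\to+\infty$. It has norm one and degree at most $r$. By \eqref{decay} it vanishes on $r+1$ distinct lines, so it is divisible by $r+1$ pairwise non-proportional linear forms. This is impossible.
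\end{proof}

\begin{thm}[Lower bound for triangular sums]\label{chain}
If a chain of length $m$ computes a triangular sum of order $k$ on a non-empty open box, then $m\ge\sqrt k/(50g)-1$.
\end{thm}

\begin{proof}
Let $F$ be the sum, let $I\times J$ be the box, and put $r=\lfloor\sqrt k-g/2-1\rfloor$. If $r<1$, the bound is negative and there is nothing to prove. Otherwise $r(r+g+2)\le(r+g/2+1)^2\le k$, and Lemma \ref{indep} provides a point $b_0\in J$.

The restrictions to $b=b_0$ of the functions in $\mathcal H_r(F)$ form a subspace of dimension $r(r+3)/2$ in the span of $\e^{\mu p^ix}$, $0\le i\le k$. By Gaussian elimination, this subspace has a basis whose elements have distinct fastest-growing exponentials. At least $N=\lceil r^2/(2g)\rceil$ of the corresponding indices $i$ lie in one residue class modulo $g$. So there are $H_1,\dots,H_N\in\mathcal H_r(F)$ with
\[
H_\nu(x,b_0)\sim\exp(\mu p^{i_\nu}x)\quad\text{as }x\to+\infty,\qquad i_{\nu+1}\ge i_\nu+g.
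\]
Since $p^g\le\frac12$, each $p^{i_\nu}$ exceeds the sum of all the later ones. The $2^N$ subset sums of these numbers are therefore distinct. Hence the products $\prod_{\nu\in S}H_\nu(x,b_0)$ have distinct exponential growth rates and are linearly independent on $\R$. Being analytic, they are linearly independent on $I$.

Lemma \ref{few} now gives
\[
N\log2\le2m\log(Nr+1)+\pi\sqrt{2mNr/3}.
\]
Here $Nr+1\le r^3+1\le\e^{2r}$. With $z=mr/N$, it follows that $\log2\le4z+\pi\sqrt{2z/3}$. For $z\le1/25$ the right side is less than $0.68$, whereas $\log2>0.69$. Thus
\[
m>\frac N{25r}\ge\frac r{50g}\ge\frac{\sqrt k-g/2-2}{50g}\ge\frac{\sqrt k}{50g}-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take a formula of length $m$ for $T$ on $U$. Shrink $U$ to a box on which $k(x,b)$ is constant, and fix the starting point $x=x_0$ in this box. This leaves a formula in $(a,b)$. By Remark \ref{shrink}, it is a chain on a smaller box, with $a$ as the first variable. There $W(x_0,b)$ and $Z(x_0,b)$ are smooth positive functions of $b$, and each costs one step.

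By Theorem \ref{chain}, it suffices to extend the chain by a bounded number of steps so that it computes a triangular sum of order $K$ in $(a,b)$. We use Lemma \ref{ident}, which also shows that the denominators below do not vanish.

If $T=L_\uparrow$, then $W_K(a,b)=W(x_0,b)/T$. This also covers $L_\downarrow=1-L_\uparrow$ when $w=0$. If $T=R_\uparrow$, then $Z_K(a,b)=Z(x_0,b)/T$.

Let $w>0$. If $T=L_\downarrow$, put $F=Z_K(a,b)$, and if $T=R_\downarrow$, put $F=\partial_aZ_K(a,b)$. In both cases $F>0$, and \eqref{dZ} gives
\[
\partial_b\log F=-\frac{wW(x_0,b)}{Z(x_0,b)-T}.
\]
We compute the right side, append $\log F$ as a step of type (b), and exponentiate.

Finally, let $T=Z_\downarrow(w;a,b)$. By \eqref{dZ} and \eqref{id2}, $T=Z_K+w^{-1}\chi(b)\,\partial_bZ_K$. Choose a smooth positive function $\phi(b)$ with $\phi'=w\phi/\chi$. Then
\[
\partial_b(\phi Z_K)=\phi'\,T.
\]
We compute the right side, append $\phi Z_K$ as a step of type (b), and divide by $\phi$.
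\end{proof}

\begin{remark}[Differentiation does not help]
If $F$ has a formula of length $m$, then each first derivative of $F$ has a formula of length at most $4m$ on a smaller open set. Indeed, $\partial v_l=f_l'(u_l)\,\partial u_l$ costs three more steps. Since Theorem \ref{lower} is local, $T$ has no finite expression on $\D$ even when differentiations are allowed. For $W$ itself, Theorem \ref{chain} also allows indefinite integration in either level.
\end{remark}

\begin{remark}[Dependence on $p$]
Suppose that $p$ is rational or transcendental. Then $p$ is not a root of a non-zero polynomial with coefficients in $\{-1,0,1\}$, so all finite subset sums of its powers are distinct. We can then take $N=\lceil r^2/2\rceil$ in the proof of Theorem \ref{chain}. The bound in Theorem \ref{lower} becomes $(\sqrt K-g/2)/50-C$, whose leading constant does not depend on $p$.
\end{remark}

\section{Discussion and further research}\label{sec4}

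\paragraph{The role of the assumptions.}
Some regularity of the letters is necessary. By Kolmogorov's theorem \cite{Kol}, every continuous function on a compact box in $\R^3$ can be written as $\sum_{l=1}^7\Phi_l\big(\psi_{l1}(x)+\psi_{l2}(a)+\psi_{l3}(b)\big)$ with continuous $\Phi_l$ and $\psi_{lj}$. If all continuous functions were letters, length $28$ would thus suffice locally for every $K$.

It is also necessary to count evaluations, including those used for multiplication. By \eqref{WZ}, $W_k$ can be written with the exponential as its only letter. For $p=\frac12$ it is a polynomial in $\e^{\mu2^{-k}x}$ and $\e^{-\mu b}$. Our results do not exclude sums whose number of terms depends on the levels, such as \eqref{WZ}, or integrals over an auxiliary variable. They show that a solution in one-variable letters for all barriers must go beyond finite formulas in some such way.

\paragraph{Level-dependent rates.}
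Let the process rise at a continuous speed $v(x)>0$ and jump from $x$ to $px$ at rate $\lambda x^{\kappa-1}v(x)$, where $\kappa\ge0$. The case $v=1$, $\kappa=2$ is the TCP model with losses proportional to the window \cite{DGR}. For $\kappa>0$, the process $X^\kappa/\kappa$ is a time change of the one studied here, with $p^\kappa$ in place of $p$. A time change preserves exit probabilities, and the change of levels costs three steps. So \eqref{main} holds for the two-sided exit probabilities of this process.

For $\kappa=0$, the process $\log X$ is a time change of a L\'evy process with unit drift and jumps of fixed size, whose scale function is piecewise smooth. Within this family, the exit probabilities therefore have a finite formula exactly when $\kappa=0$.

\paragraph{Future directions.}
Theorem \ref{tradeoff} is exact for every $k$. The constants in Theorems \ref{upper} and \ref{lower} are far apart, and the lower bound is informative only for large $K$. We do not know whether $\len(T;\D_K)/\sqrt K$ converges. We have not treated the remaining two transforms of \cite{HKPS}, which concern reflection at the running supremum and infimum. It would also be interesting to find the growth rate for the Markov-modulated processes of \cite{DP}, where several multipliers interact.

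\end{document}
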